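# An elementary proof of a Farkas-type theorem for inequality systems with DC functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the Farkas-type theorem of Boţ, Hodrea and Wanka for finitely many DC inequalities in $\mathbb{R}^n$. The hypotheses are the original ones: a Slater-type condition for each linearization of the constraints, together with lower semicontinuity and subdifferentiability requirements on the subtracted functions. The dual certificate is obtained by a short induction on the number of constraints, without any separation or duality theorem. The converse uses, as the original proof does, the biconjugate theorem.

**Key Words.** Farkas-type results, DC functions, conjugate functions, Slater condition

## 1 Introduction

A Farkas-type result describes, by a dual certificate, when an inequality follows from a system of other inequalities. Boţ and Wanka [4] obtained such certificates for convex systems in terms of conjugate functions. Boţ, Hodrea and Wanka [3, Theorem 4.1] extended them to finite systems of *DC functions*, i.e. differences of convex functions, under a Slater-type condition. Related results, for convex constraints and under other hypotheses, can be found in [5] and [6].

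The proof in [3] splits a DC program into convex programs and dualizes each of them. Its substance lies in two quoted results. One is the Lagrange multiplier theorem in which affine constraints need not hold strictly [9, Theorem 28.2], which rests on a separation theorem for polyhedral sets [9, Theorem 20.2]. The other is the formula for the conjugate of a sum [9, Theorem 16.4].

The aim of this paper is to prove the same theorem without these results and without dual problems. We obtain the whole certificate from one application of a multiplier lemma. We prove that lemma from scratch, using only convexity along segments and an infimum of real numbers.

Several ingredients have precedents. The statement of the multiplier lemma is classical (see [9, Theorems 21.2 and 28.2]), and its one-constraint case is the familiar argument from the one-dimensional Hahn-Banach extension step. The closest separation-free proof we know is that of Basu, Martin and Ryan [2, Theorem 5.2], who treat the multipliers one at a time by Fourier-Motzkin elimination, assuming that *all* constraints hold strictly at some point. For *linear* systems, induction on the number of inequalities, with passage to a hyperplane when the last one is not redundant, is known from algebraic proofs of the Farkas lemma such as Bartl's [1]. Doubling the variable is a standard link between Fenchel and Lagrange duality (see [7], [10]), and the linearization of the subtracted functions follows [8] and [3]. Our contribution is an induction that handles convex constraints and non-strict affine ones together, which we have not seen elsewhere, and the resulting direct proof.

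Section 2 fixes the notation. Section 3 proves the multiplier lemma. Section 4 derives the main theorem and then, as a complement, its epigraph form, where the statement in the preprint [3] needs a correction. Section 5 records two special cases.

## 2 Notations and preliminaries

For $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ and $X\subseteq\mathbb{R}^n$, the symbols $\operatorname{dom}(f)$, $\operatorname{epi}(f)$, $\partial f(x)$ and $\operatorname{ri}(X)$ have their usual meaning, and $\operatorname{coneco}(X)$ is the convex cone, containing the origin, generated by $X$. We write

$$f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\},\qquad f^*=f^*_{\mathbb{R}^n},\qquad \sigma_X(p)=\sup_{x\in X}p^Tx .$$

As in [3], we use the conventions $(+\infty)-(+\infty)=+\infty$ and $0(+\infty)=+\infty$.

Let $f$ be proper and convex. The definitions give at once the *Young-Fenchel inequality*: for $x^*\in\operatorname{dom}(f^*)$,

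$$x^{*T}x-f^*(x^*)\le f(x). \tag{1}$$

They also show that every $x^*\in\partial f(x)$ belongs to $\operatorname{dom}(f^*)$ and gives equality in (1).

The only theorem we quote is the *biconjugate theorem* [9, Section 7 and Theorem 12.2]: if the proper convex function $f$ is lower semicontinuous at $x$, then

$$f(x)=\sup_{x^*\in\operatorname{dom}(f^*)}\{x^{*T}x-f^*(x^*)\}. \tag{2}$$

It is needed only for the easy implication of the main theorem.

**Definition 2.1** A point $x'$ of a convex set $C$ is *internal* to $C$ if, for each $v\in C$, one has $x'+\varepsilon(x'-v)\in C$ for all sufficiently small $\varepsilon>0$.

Every point of $\operatorname{ri}(C)$ is internal to $C$, and every point of an affine set is internal to that set. The property is clearly preserved by finite intersections and finite products. We need no other fact about relative interiors.

## 3 Multipliers for convex inequality systems

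In this section $C$ is a convex subset of some space $\mathbb{R}^d$. A function on $C$ is called affine if it is the restriction of an affine function.

**Lemma 3.1** Let $f,a:C\to\mathbb{R}$ be convex. Suppose that $a$ takes a negative value and that $f\ge0$ wherever $a\le0$. Then $f+\lambda a\ge0$ on $C$ for some $\lambda\ge0$.

**Proof.** Put

$$\lambda=\inf\left\{\frac{f(u)}{-a(u)}:u\in C,\ a(u)<0\right\}\in[0,+\infty).$$

The inequality $f(v)+\lambda a(v)\ge0$ holds by the choice of $\lambda$ if $a(v)<0$, and by hypothesis if $a(v)=0$. Let $a(v)>0$. For any $u$ with $a(u)<0$, the convex combination

$$w=\frac{a(v)u-a(u)v}{a(v)-a(u)}$$

satisfies $a(w)\le0$. Hence $f(w)\ge0$, and convexity yields $a(v)f(u)-a(u)f(v)\ge0$. Dividing by $-a(u)$ and taking the infimum over $u$ gives $\lambda a(v)+f(v)\ge0$. □

**Lemma 3.2** Let $f,a_1,\dots,a_k:C\to\mathbb{R}$ be convex and let $x'$ be internal to $C$. Assume that, for each $i$, either $a_i(x')<0$, or $a_i$ is affine and $a_i(x')=0$. If $f\ge0$ wherever all the $a_i$ are non-positive, then there exist $q_1,\dots,q_k\ge0$ such that $f+\sum_{i=1}^kq_ia_i\ge0$ on $C$.

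**Proof.** We use induction on $k$, for all $C$ and $f$ at once. For $k=0$ there is nothing to prove. For $k\ge1$ consider the convex set

$$S=\{u\in C:a_i(u)\le0,\ i=1,\dots,k-1\},$$

which contains $x'$.

*Case 1: $f\ge0$ on $S$.* Take $q_k=0$ and apply the induction hypothesis.

*Case 2: $a_k(x')<0$.* Lemma 3.1, applied on $S$, gives $q_k\ge0$ with $f+q_ka_k\ge0$ on $S$. Now apply the induction hypothesis on $C$ to the function $f+q_ka_k$.

*Case 3: neither of these holds.* Then $a_k$ is affine, $a_k(x')=0$, and $f(v)<0$ for some $v\in S$. The hypothesis on $f$ forces $a_k(v)>0$. The point $x'$ is internal to $H=\{u\in C:a_k(u)=0\}$, so the induction hypothesis on $H$ gives $q_1,\dots,q_{k-1}\ge0$ such that

$$\varphi=f+\sum_{i=1}^{k-1}q_ia_i\ge0\quad\text{on }H.$$

The function $\varphi$ is convex on $C$, and $\varphi(v)\le f(v)<0$. If $u\in C$ and $a_k(u)\le0$, then the segment $[u,v]$ meets $H$, so $\varphi$ cannot be negative at both of its ends. Thus $\varphi\ge0$ wherever $a_k\le0$.

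Finally, for small $\varepsilon>0$ the point $x'+\varepsilon(x'-v)$ lies in $C$, and $a_k$ takes there the value $-\varepsilon a_k(v)<0$. Lemma 3.1, applied on $C$ to $\varphi$ and $a_k$, provides $q_k$. □

An affine equation satisfied by $x'$ may be included among the constraints as two opposite inequalities. Its multiplier is then a real number of arbitrary sign.

## 4 Farkas-type results for DC systems

Throughout this section we work under the assumptions of [3]. The set $X\subseteq\mathbb{R}^n$ is convex, the functions $g,h,g_i,h_i:\mathbb{R}^n\to\overline{\mathbb{R}}$, $i=1,\dots,m$, are proper and convex, and

$$\operatorname{ri}(X)\cap\operatorname{ri}(\operatorname{dom}(g))\cap\bigcap_{i=1}^m\operatorname{ri}(\operatorname{dom}(g_i))\neq\emptyset. \tag{3}$$

The set $\mathcal F=\{x\in X:g_i(x)-h_i(x)\le0,\ i=1,\dots,m\}$ is nonempty. At each of its points, $h$ is lower semicontinuous (as a function on $\mathbb{R}^n$) and every $h_i$ is subdifferentiable.

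We abbreviate

$$D=X\cap\bigcap_{i=1}^m\operatorname{dom}(g_i),\qquad Y^*=\prod_{i=1}^m\operatorname{dom}(h_i^*).$$

To each $y^*=(y_1^*,\dots,y_m^*)\in Y^*$ we attach the convex functions

$$a_i:D\to\mathbb{R},\qquad a_i(z)=g_i(z)-y_i^{*T}z+h_i^*(y_i^*),\qquad i=1,\dots,m.$$

The constraint qualification of [3] then reads as follows.

$(CQ_{y^*})$ There is a point $x'$ in the set (3) such that $a_i(x')\le0$ if $g_i$ is affine, and $a_i(x')<0$ otherwise.

**Theorem 4.1** ([3, Theorem 4.1]) In addition to the assumptions above, let $(CQ_{y^*})$ hold for every $y^*\in Y^*$. Then the following are equivalent:

(i) $g(x)-h(x)\ge0$ for every $x\in\mathcal F$;

(ii) for every $x^*\in\operatorname{dom}(h^*)$ and every $y^*\in Y^*$ there exist $p\in\mathbb{R}^n$ and $q\in\mathbb{R}^m_+$ with

$$h^*(x^*)+\sum_{i=1}^mq_ih_i^*(y_i^*)-g^*(p)-\Big(\sum_{i=1}^mq_ig_i\Big)_X^*\Big(x^*+\sum_{i=1}^mq_iy_i^*-p\Big)\ge0. \tag{4}$$

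**Proof.** Since $0(+\infty)=+\infty$, the second conjugate in (4) is a supremum over $D$ for every $q\in\mathbb{R}^m_+$. Writing out the two conjugates, with variables $x$ and $z$ respectively, shows that (4) says exactly

$$g(x)-x^{*T}z+h^*(x^*)+\sum_{i=1}^mq_ia_i(z)+p^T(z-x)\ge0\quad\forall(x,z)\in\operatorname{dom}(g)\times D. \tag{5}$$

"(i) ⇒ (ii)" Fix $x^*$ and $y^*$, and take $x'$ from $(CQ_{y^*})$. The point $(x',x')$ is internal to $C=\operatorname{dom}(g)\times D$. On $C$ consider the convex function

$$f(x,z)=g(x)-x^{*T}z+h^*(x^*)$$

and the constraints

$$a_i(z)\le0,\quad i=1,\dots,m,\qquad z-x=0.$$

If $(x,z)\in C$ satisfies them, then (1) gives $g_i(x)-h_i(x)\le a_i(x)\le0$ for all $i$, so $x\in\mathcal F$. By (1) and (i), $f(x,z)\ge g(x)-h(x)\ge0$. Lemma 3.2 therefore applies and yields $q\in\mathbb{R}^m_+$ and $p\in\mathbb{R}^n$ satisfying (5).

"(ii) ⇒ (i)" Let $x\in\mathcal F$, so that $x\in D$. If $g(x)=+\infty$, then $g(x)-h(x)=+\infty$. Otherwise choose $y_i^*\in\partial h_i(x)$ for each $i$. Then $y^*\in Y^*$ and $a_i(x)=g_i(x)-h_i(x)\le0$. For any $x^*\in\operatorname{dom}(h^*)$, take $p$ and $q$ from (ii) and put $z=x$ in (5). This gives

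$$g(x)\ge x^{*T}x-h^*(x^*).$$

Taking the supremum over $x^*$ and using (2), we obtain $g(x)\ge h(x)$. □

This completes the proof of the main result. Negating (i) turns it into a theorem of the alternative.

**Corollary 4.2** Under the hypotheses of Theorem 4.1, exactly one of the following holds: some $x\in\mathcal F$ satisfies $g(x)-h(x)<0$, or (4) has a solution $(p,q)\in\mathbb{R}^n\times\mathbb{R}^m_+$ for every $(x^*,y^*)\in\operatorname{dom}(h^*)\times Y^*$.

Lemma 3.2 also gives a short proof of the epigraph form of (ii). The statement below has $\sigma_D$ where [3, Theorem 4.3] has $\sigma_X$. The two statements coincide when all the $g_i$ are finite on $X$, and Example 4.4 shows that in general a change is necessary.

**Theorem 4.3** Under the assumptions at the beginning of this section, statement (ii) of Theorem 4.1 holds if and only if, for every $y^*\in Y^*$,

$$\operatorname{epi}(h^*)\subseteq\operatorname{epi}(g^*)+\operatorname{coneco}\Big[\bigcup_{i=1}^m\big(\operatorname{epi}(g_i^*)-(y_i^*,h_i^*(y_i^*))\big)\Big]+\operatorname{epi}(\sigma_D). \tag{6}$$

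**Proof.** For $q\in\mathbb{R}^m_+$ let $I=\{i:q_i>0\}$. We first check that, for every $w\in\mathbb{R}^n$,

$$\beta:=\Big(\sum_{i=1}^mq_ig_i\Big)_X^*(w)=\min_{(v_i)_{i\in I}}\Big\{\sum_{i\in I}q_ig_i^*(v_i)+\sigma_D\Big(w-\sum_{i\in I}q_iv_i\Big)\Big\}. \tag{7}$$

By (1), $\beta$ does not exceed the expression in braces, which settles the case $\beta=+\infty$. If $\beta$ is finite, apply Lemma 3.2 on $D\times\prod_{i\in I}\operatorname{dom}(g_i)$ to the function $\beta-w^Tz+\sum_{i\in I}q_ig_i(z_i)$ and the equations $q_i(z-z_i)=0$, $i\in I$. The required internal point is $(x',\dots,x')$, with $x'$ in the set (3). We obtain vectors $v_i$ such that

$$\beta-w^Tz+\sum_{i\in I}q_i\big(g_i(z_i)+v_i^T(z-z_i)\big)\ge0$$

on the whole product. Taking the infimum over $z$ and the $z_i$ proves (7).

Since each $\operatorname{epi}(g_i^*)$ is convex, (6) means that for every $x^*\in\operatorname{dom}(h^*)$ there are $p\in\mathbb{R}^n$, $q\in\mathbb{R}^m_+$ and $(v_i)_{i\in I}$ with

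$$g^*(p)+\sum_{i\in I}q_i\big(g_i^*(v_i)-h_i^*(y_i^*)\big)+\sigma_D\Big(x^*-p-\sum_{i\in I}q_i(v_i-y_i^*)\Big)\le h^*(x^*).$$

By (7) with $w=x^*+\sum_{i=1}^mq_iy_i^*-p$, such $v_i$ exist exactly when $p$ and $q$ satisfy (4). □

**Example 4.4** Let $n=m=1$, $X=\mathbb{R}$, $g(x)=x$ and $h=h_1=0$. Let $g_1(x)=-\sqrt x$ for $x\ge0$ and $g_1(x)=+\infty$ otherwise. The hypotheses of Theorem 4.1 hold with $x'=1$, and (4) holds with $p=1$, $q=0$.

Here $g_1^*(v)=-1/(4v)$ for $v<0$ and $g_1^*(v)=+\infty$ otherwise, so every nonzero element of $\operatorname{coneco}(\operatorname{epi}(g_1^*))$ has a positive second coordinate. Moreover, $\operatorname{epi}(g^*)=\{1\}\times\mathbb{R}_+$ and $\operatorname{epi}(\sigma_X)=\{0\}\times\mathbb{R}_+$. The sum of these three sets therefore misses the point $(0,0)\in\operatorname{epi}(h^*)$. Thus (6) fails if $\sigma_D$ is replaced by $\sigma_X$.

## 5 Special cases

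### 5.1 The case $h=0$ and $h_i=0$, $i=1,\dots,m$

Now $x^*=0$ and $y^*=0$ are the only choices. Under $(CQ_0)$, Theorem 4.1 says that $g\ge0$ on $\{x\in X:g_i(x)\le0,\ i=1,\dots,m\}$ if and only if

$$g^*(p)+\Big(\sum_{i=1}^mq_ig_i\Big)_X^*(-p)\le0$$

for some $p\in\mathbb{R}^n$ and $q\in\mathbb{R}^m_+$. This is the convex result of [4], in the form given in [3, Theorem 5.5].

### 5.2 The linear case

Assume in addition that $X=\mathbb{R}^n$, $g(x)=c^Tx$ and $g_i(x)=b_i^Tx$. Then $(CQ_0)$ holds with $x'=0$, and the certificate becomes $c+\sum_{i=1}^mq_ib_i=0$. This is the classical Farkas lemma, which every proof of Theorem 4.1 must therefore establish or quote. Here it is established by Cases 1 and 3 of Lemma 3.2.

## 6 Conclusions

We have proved the Farkas-type theorem of [3] under its original hypotheses. Once the conjugates are written out, its certificate is a list of multipliers for a convex system in two copies of the variable. These multipliers can be found one at a time, and a non-strict affine constraint requires only a restriction to its hyperplane. This single induction replaces both the Lagrange duality theorem and the formula for the conjugate of a sum.
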